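\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dv}{\nabla\!\cdot}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Exact control of hyperbolic Neural PDEs]{Exact $L^2\times H^{-1}$ control of separated data sets by hyperbolic Neural PDEs with H\"older-small weights in dimension $d\ge2$}
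\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bensoussan, Tran and Wang formulated supervised learning as the control of the coefficients of a partial differential equation. They steered one sample of a wave equation approximately and left exact controllability open. We prove exact controllability for $\partial_t^2m-\dv(\beta\nabla m)=\sigma(m)$ on $\R^d$, $d\ge2$. The symmetric matrix $\beta(x,t)$ is the only control, and the final state is attained in $L^2\times H^{-1}$.

Let $\sigma$ be Lipschitz and nonlinear, with $\sigma(0)=0$. Consider a compact set of finite-energy inputs whose gradients are nonzero and pairwise non-proportional on every ball of some radius $r<T$. We show that every continuous map from this set to $L^2\times H^{-1}$ is \emph{equal} to the time-$T$ input-output map for some $\beta$. The control is $C^1$ for $t<T$. On all of $[0,T]$ it is arbitrarily close to the identity in any prescribed H\"older norm of exponent less than one. More generally, this smallness can be imposed for a concave modulus of continuity if and only if the modulus is not dominated by the log-Lipschitz one.
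\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A residual network changes its features a little at each layer, so a deep one behaves like an evolution equation in which depth plays the role of time. If the features are images and the filters are small stencils, this equation is a partial differential equation (PDE). Ruthotto and Haber \cite{RH} used this observation to design parabolic and hyperbolic architectures.

Bensoussan, Tran and Wang \cite{BTW} let the weights of such Neural PDEs vary in space and time, and recast training as a control problem in the coefficients. They point out that these models lack a counterpart of the universal approximation theorems. For a wave equation with Ornstein--Uhlenbeck drift, they show that one sample of polynomial type can be brought arbitrarily close to any target. Their control is a potential of unrestricted size, and the principal coefficient stays fixed. Their conclusion raises the question of exact controllability: can the loss be zero?

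In this work we answer this question for the hyperbolic model in dimension $d\ge2$, with the loss measured in $L^2\times H^{-1}$. The activation is any nonlinear Lipschitz function vanishing at zero. We assume that the gradients of the samples are nonzero and pairwise non-proportional on every ball of some radius $r<T$; finite propagation speed forces a condition of this kind. We then show that the principal coefficient alone steers any finite or countable family of samples exactly to arbitrary targets. It also realizes exactly any continuous map on a compact family, which may have infinite dimension (Theorem~\ref{thm:main}). The coefficient can be taken arbitrarily close to the identity in every H\"older norm of exponent less than one. The log-Lipschitz modulus is the precise threshold for this smallness (Theorem~\ref{thm:rigid}).

{\it On such data sets, one scalar wave equation with an almost constant coefficient represents every continuous map with no error.}

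The closest results on waves concern a single solution and control by a potential. They include approximate controllability \cite{Poz,BPP,BTW} and exact results in one dimension \cite{Bea,Ouz}. The norm in \cite{BTW} is a weighted energy norm and the equation there has a drift, so our theorem does not formally contain theirs. Simultaneous exact controllability is known for finitely many one-dimensional Schr\"odinger equations \cite{MN}. Control of waves by a space-time principal coefficient was advocated by Lurie \cite{Lur}. In operator learning, universal approximation goes back to \cite{CC} and has recently been proved for flow models \cite{CHT}. These theorems are approximate, and their architectures contain nonlocal linear layers. We know of no earlier exact result of the present kind.

Our proof manufactures nonlocal layers from a local coefficient. A weak travelling grating copies the wave onto a carrier of frequency $\lambda$. A modulation in time, of size $\lambda^{-1}\log\lambda$, multiplies the carrier by a factor of order $\lambda$. A second grating converts it back into a force at another place. Two such layers, with the activation between them, correct the error on the data set. A generic $C^1$ perturbation keeps the samples distinguishable on every ball, so the correction can be repeated on time intervals that shrink to $T$.

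Several ingredients are borrowed. Parametric amplification and the critical role of the log-Lipschitz modulus come from the work of Colombini, De Giorgi and Spagnolo \cite{CDS} and of Colombini and Lerner \cite{CL} on the Cauchy problem; Theorem~\ref{thm:rigid} is a variant of their estimates. That space-time oscillations can create nonlocal terms in wave equations was shown in \cite{CCMM,BC}. We also use geometric optics \cite{Lax} and adapt the density arguments of \cite{Cyb,LLPS}. The use of ever faster and smaller corrections is in the spirit of Nash \cite{Nash}.

We finally mention that exact interpolation of finitely many samples is known for Neural ODEs \cite{RZ,Gug}. There the state has finite dimension and the layers are fully connected.

\section{Hyperbolic Neural Partial Differential Equations}

\subsection{From supervised learning to exact control}

The hyperbolic model of \cite[Section 2.2]{BTW} is
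\[
\partial_t^2m-\dv(\beta\nabla m)+\alpha\cdot\nabla m+\theta m=\sigma(\gamma m+\delta).
\]
We freeze $\alpha=0$, $\theta=\delta=0$ and $\gamma=1$, and train only $\beta$:
\begin{equation}\label{eq:npde}
P_\beta m:=\partial_t^2m-\dv(\beta\nabla m)=\sigma(m)\quad\text{on }\R^d\times(0,T),\qquad [m](0)=M.
\end{equation}
Here $[m](t)=(m(\cdot,t),\partial_tm(\cdot,t))$. Throughout, $\sigma:\R\to\R$ is Lipschitz and $\sigma(0)=0$. We write $z=(x,t)$ and $\Box=P_I$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product in space-time. For $s\in\{0,1\}$ and a time interval $J$, set
\[
\cH^s=H^s(\R^d)\times H^{s-1}(\R^d),\qquad \|m\|_{X^s(J)}=\sup_{t\in J}\|[m](t)\|_{\cH^s}.
\]
The solution with initial state $M$ is denoted by $m_M$.

\begin{definition}
A \emph{$C^1$ control} on a compact interval $J$ is a symmetric matrix field $\beta\in C^1(\R^d\times J)$ with bounded first derivatives and $\frac12I\le\beta\le2I$. It is a \emph{smooth control} if it has bounded derivatives of all orders and equals $I$ near the ends of $J$. An \emph{admissible control} is a continuous field on $\R^d\times[0,T]$ that is a $C^1$ control on $[0,T']$ for every $T'<T$.
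\end{definition}

For an admissible control and $M\in\cH^1$, problem \eqref{eq:npde} has a unique solution with $[m]\in C([0,T);\cH^1)$. Its final state is the limit of $[m](t)$ in $\cH^0$ as $t\uparrow T$, when this limit exists.

A \emph{modulus} is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ that vanishes exactly at $0$. We put
\[
\|h\|_\mu=\sup|h|+\sup_{z\ne z'}\frac{|h(z)-h(z')|}{\mu(|z-z'|)},
\]
so that $\|h\|_\mu\le C_\mu\|h\|_{C^1}$. The relevant condition on $\mu$ is
\begin{equation}\label{eq:mu}
\limsup_{\varrho\to0}\frac{\mu(\varrho)}{\varrho\log(1/\varrho)}=\infty .
\end{equation}
It holds for $\mu(\varrho)=\varrho^\nu$ with $0<\nu<1$.

\subsection{Main results}

The gradient of a state $M=(m_0,\tilde m_0)$ is the pair of distributions $(\nabla m_0,\nabla\tilde m_0)$.

\begin{assumption}\label{asp:data}
The data set is an increasing union $\cD=\bigcup_{k\ge1}\cK_k$ of compact subsets of $\cH^1$, and we are in one of the following two cases.
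\begin{enumerate}[(a)]
\item The activation $\sigma$ is not linear. We then call $\cD$ \emph{separated} on a ball if any one or two distinct elements of $\cD$ have linearly independent gradients on that ball.
\item Each $\cK_k$ is finite, and $\sigma$ may be linear. We then call $\cD$ \emph{separated} on a ball if any finitely many distinct elements of $\cD$ have linearly independent gradients on that ball.
\end{enumerate}
We say that $\cD$ is \emph{$r$-separated} if it is separated on every open ball of radius $r$.
\end{assumption}

\begin{thm}\label{thm:main}
Let $d\ge2$ and let the modulus $\mu$ satisfy \eqref{eq:mu}. Under Assumption~\ref{asp:data}, suppose that $\cD$ is $r$-separated for some $r<T$. Let $\cF:\cD\to\cH^0$ be continuous on each $\cK_k$. Then for every $\eps>0$ there is an admissible control with $\|\beta-I\|_\mu<\eps$ on $\R^d\times[0,T]$ such that
\[
\lim_{t\uparrow T}\,[m_M](t)=\cF(M)\quad\text{in }L^2\times H^{-1},\qquad\text{for every }M\in\cD .
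\]
The convergence is uniform on each $\cK_k$.
\end{thm}

\begin{thm}\label{thm:rigid}
Let $d\ge1$ and suppose that the modulus $\mu$ does not satisfy \eqref{eq:mu}. Let $u_M$ solve \eqref{eq:npde} with $\beta=I$. There are $\eps_0,C>0$, depending only on $\mu$, $T$ and $\sigma$, such that every admissible control with $\|\beta-I\|_\mu\le\eps_0$ satisfies
\[
\sup_{t<T}\|[m_M-u_M](t)\|_{\cH^0}\le C\|\beta-I\|_\mu\|M\|_{\cH^1}\qquad\text{for all }M\in\cH^1.
\]
For such $\mu$, the conclusion of Theorem~\ref{thm:main} therefore holds only for $\cF(M)=[u_M](T)$.
\end{thm}

\begin{remark}
If $\cD$ is finite or countable, the sets $\cK_k$ can be taken finite and the targets are arbitrary. Thus, for separated samples and $d\ge2$, the hyperbolic training problem of \cite{BTW} with $\delta=0$ and the $L^2\times H^{-1}$ loss attains the value zero. This remains true under any constraint $bI\le\beta\le BI$ with $b<1<B$.
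\end{remark}

\begin{remark}
A real-analytic $L^2$ function that is constant on a ball vanishes identically. In case (a), nonzero analytic samples of which no two are proportional are therefore separated on every ball, and every $T>0$ is allowed. This covers band-limited signals and finite sums of Hermite functions.

Conversely, a sample that vanishes on a ball of radius larger than $T$ has an output that vanishes on a smaller ball, once $\eps$ is small. So the theorem fails in general for $T<r$. In the same way, equality of two samples on such a ball persists, and for the ReLU activation so does positive proportionality.
\end{remark}

\begin{remark}\label{rem:norm}
We do not claim convergence in the energy space. For linear $\sigma$ it is impossible in general. Indeed, two solutions conserve $\int(m^2\partial_tm^1-m^1\partial_tm^2)\,dx$ for $t<T$, and this quantity is continuous on $H^{1/2}\times H^{-1/2}$.
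\end{remark}

\section{Exact Control of Hyperbolic Equations}

Theorem~\ref{thm:main} rests on the next two propositions. In both, Assumption~\ref{asp:data} is in force, $J=[t_0,t_1]\subset[0,T]$, and the initial state is prescribed at $t_0$.

\begin{prop}\label{prop:sep}
Let $\cD$ be $r$-separated. Let $\beta_0$ be a smooth control on $J$ with $|\beta_0-I|\le\frac14$ and $\beta_0\ge c^2I$, where $c|J|>r$. Then there are symmetric fields $h$, arbitrarily small in $C^1$ and vanishing with their first derivatives at $t_0$ and $t_1$, with the following property. For the control $\beta_0+h$, the map $M\mapsto[m_M](t_1)$ is injective on $\cD$, and its image is separated on every ball.
\end{prop}

\begin{prop}\label{prop:track}
Let $d\ge2$ and assume \eqref{eq:mu}. There is a constant $C_J\ge1$, depending only on $J$ and $\sigma$, with the following property. Let $\cK\subset\cH^1$ be compact, finite in case (b), and separated on every ball. Let $y_M$ be solutions of $\Box y=\sigma(y)$ that depend continuously on $M\in\cK$ in $X^0(J)$. For every $\eps>0$ there is a smooth control on $J$ with $\|\beta-I\|_\mu<\eps$ such that, for all $M\in\cK$,
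\begin{equation}\label{eq:track}
\|[m_M-y_M](t_1)\|_{\cH^0}<\eps,\qquad
\|m_M-y_M\|_{X^0(J)}<C_J\|M-[y_M](t_0)\|_{\cH^0}+\eps .
\end{equation}
\end{prop}

We first collect the energy estimates, and then prove these propositions in turn. For a vector $p$ and a unit vector $\omega$ we shall use the symmetric matrix
\begin{equation}\label{eq:H}
\mathsf H(p,\omega)=p\otimes\omega+\omega\otimes p-(p\cdot\omega)\,\omega\otimes\omega,\qquad \mathsf H(p,\omega)\omega=p .
\end{equation}

\subsection{Well-posedness of the wave equation}

Let $\cS_\beta(M,f)$ be the solution of $P_\beta m=f$, $[m](t_0)=M$.

\begin{prop}\label{prop:wp}
Let $\beta$ be a $C^1$ control on $J$, let $s\in\{0,1\}$, $M\in\cH^s$ and $f\in L^1(J;H^{s-1})$.
\begin{enumerate}[(i)]
\item The solution $m=\cS_\beta(M,f)$ satisfies $[m]\in C(J;\cH^s)$ and
\begin{equation}\label{eq:energy}
\|[m](t)\|_{\cH^s}\le C_T\,e^{T\|\partial_t\beta\|_\infty}\Big(\|M\|_{\cH^s}+\int_{t_0}^t\|f\|_{H^{s-1}}\Big).
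\end{equation}
\item The equation $P_\beta m=\sigma(m)+f$ is well posed, forward and backward in time. Its solution is a Lipschitz function of $(M,f)$ with values in $X^s(J)$.
\item Let $m_M^h$ solve $P_{\beta+h}m=\sigma(m)$. As $\|h\|_{C^1}\to0$ we have $m_M^h\to m^0_M$ in $X^0(J)$, uniformly for $M$ in compact subsets of $\cH^1$. If $\beta$ has bounded derivatives of all orders, the same holds in $X^1(J)$.
\end{enumerate}
\end{prop}

\begin{proof}
For $s=1$, (i) is the classical energy estimate: $e=\int|\partial_tm|^2+\beta\nabla m\cdot\nabla m$ satisfies $e'\le2\|\partial_t\beta\|_\infty e+2\|f\|_{L^2}\sqrt e$. The propagators preserve the form $\int(m^2\partial_tm^1-m^1\partial_tm^2)\,dx$, which puts $\cH^0$ and $\cH^1$ in duality. Hence the norm of a propagator on $\cH^0$ equals the norm of its inverse on $\cH^1$. With Duhamel's formula this gives (i) for $s=0$, solutions being defined by transposition.

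Part (ii) follows by Picard iteration and Gr\"onwall's inequality, since $\sigma$ is Lipschitz on $L^2$.

For (iii), let $m=\cS_\beta(M,f)$. Then $\cS_{\beta+h}(M,f)-m=\cS_{\beta+h}(0,\dv(h\nabla m))$. For data in $\cH^1\times L^1L^2$ this is $O(\|h\|_\infty)$ in $X^0$. If $\beta$ and the data are smooth, it is $O(\|h\|_{C^1})$ in $X^1$. By density and \eqref{eq:energy}, it then tends to zero in $X^1$ uniformly on compact sets of data. We conclude by Gr\"onwall's inequality and the identity
\begin{equation}\label{eq:split}
m^h_M-m^0_M=(\cS_{\beta+h}-\cS_\beta)\big(M,\sigma(m_M^0)\big)+\cS_{\beta+h}\big(0,\sigma(m_M^h)-\sigma(m_M^0)\big).\qedhere
\end{equation}
\end{proof}

\subsection{Separating the samples}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Call a state \emph{flat} on a ball if its gradient vanishes there. Consider the combinations $w=\sum_{l=1}^n\mathfrak a_lm_{M_l}$, where the $M_l\in\cD$ are distinct, $(\mathfrak a_l)\ne0$, and $n\le2$ in case (a). We must arrange that no $[w](t_1)$ is flat on any ball.

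\textbf{Step 1. Reduction by Baire's theorem.}
The parameters $(M_l,\mathfrak a_l)_l$ form a countable union of compact sets. Fix one such set $Z$, and a ball $B(x_0,\varrho)$ with rational centre and radius. Let $\mathcal Y$ be the closure in the $C^1$ norm of the symmetric fields in $C_c^\infty(\R^d\times(t_0,t_1))$. We work in a small ball of $\mathcal Y$ about $0$. After decreasing $c$ slightly, we have $\beta_0+h\ge c^2I$ on this ball.

Consider the set of $h$ for which no $[w](t_1)$ with parameters in $Z$ is flat on $B(x_0,\varrho)$. It is open, by Proposition~\ref{prop:wp}(iii) and because the flat states are closed in $\cH^0$. By Baire's theorem it suffices to show that it is dense. So we fix $\beta=\beta_0+h_0$ with $h_0\in C_c^\infty$, and perturb it.

Choose $c'<c$ with $c'|J|>r$, and cut $J$ into intervals of a small length $\tau$. We prove the following for each such interval $[s,s+\tau]$.

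\emph{Claim.} Let $R\ge\varrho$ and $R'=\max(R-c'\tau,\varrho)$. Suppose that no $[w](s)$ with parameters in $Z$ is flat on $B(x_0,R)$. Then there is a perturbation in $C_c^\infty(\R^d\times(s,s+\tau))$, arbitrarily small in $C^1$, after which no $[w](s+\tau)$ is flat on $B(x_0,R')$.

Starting from $R=\max(r,\varrho)$ and applying the claim on successive intervals gives density.

\textbf{Step 2. Rays.}
For a unit vector $\omega$, solve
\[
\partial_t\phi+(\beta\nabla\phi\cdot\nabla\phi)^{1/2}=0,\qquad\phi(x,s)=\omega\cdot x .
\]
The derivatives of $\beta$ are bounded. So for small $\tau$, independently of $s$ and $\omega$, the method of characteristics gives a smooth solution on $\R^d\times[s,s+\tau]$ with $|\nabla\phi-\omega|\le C\tau\le\frac13$. Its rays have velocity $\mathbf v=\beta\nabla\phi/(\beta\nabla\phi\cdot\nabla\phi)^{1/2}$, with $|\mathbf v|\le\sqrt2$ and $\mathbf v\cdot\omega\ge c-C\tau$. If $A$ solves the transport equation
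\[
2\partial_t\phi\,\partial_tA-2\beta\nabla\phi\cdot\nabla A+(P_\beta\phi)A=0,
\]
then its support moves along the rays, and $P_\beta(A\cos\lambda\phi)=(P_\beta A)\cos\lambda\phi$ for all $\lambda$.

Let $w^0$ be one of the combinations before the perturbation. As $[w^0](s)$ is not flat, $\supp\nabla w^0$ contains a point $(y,s')\in B(x_0,R)\times(s,s+\tau^2)$. If $|y-x_0|\le\varrho/2$, take any $\omega$. Otherwise take $\omega=(x_0-y)/|x_0-y|$; along the ray through $(y,s')$ the distance to $x_0$ then decreases at a rate at least $c-C_\varrho\tau$. In both cases this ray ends in $B(x_0,R')$ at time $s+\tau$, provided $\tau$ is small in terms of $\beta$, $\varrho$ and $c-c'$.

Choose $A$ positive near $(y,s')$, with $A(\cdot,s+\tau)$ compactly supported in $B(x_0,R')$. Choose a smooth vector field $p$, compactly supported in $\{A>0,\ s<t<s+\tau\}$, with $\langle p,\nabla w^0\rangle>1$. This inequality persists for nearby parameters. By compactness of $Z$ we get finitely many triples $(\phi_i,A_i,p_i)$ such that every combination satisfies $\langle p_i,\nabla w^0\rangle>1$ for some $i$.

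\textbf{Step 3. The perturbation.}
By \eqref{eq:H} there are smooth symmetric fields $H_i$, supported in $\supp p_i$, with $A_iH_i\nabla\phi_i=2p_i$. For $\lambda\ge1$ put $\lambda_i=4^i\lambda$ and
\[
h=\eta\sum_i\lambda_i^{-1}H_i\sin\lambda_i\phi_i,\qquad\psi_i=A_i\cos\lambda_i\phi_i .
\]
Then $\|h\|_{C^1}\le C\eta$. Let $w$ be the combination for the control $\beta+h$. It satisfies $P_\beta w=F+\dv(h\nabla w)$, where $F=\sum_l\mathfrak a_l\sigma(m_{M_l})$. With $\Omega_i(t)=\int(\psi_i\partial_tw-w\,\partial_t\psi_i)\,dx$, Green's formula on $[s,s+\tau]$ gives
\[
\Omega_i(s+\tau)=\Omega_i(s)+\langle F,\psi_i\rangle-\langle w,P_\beta\psi_i\rangle-\langle h\nabla\psi_i,\nabla w\rangle .
\]
Let $\lambda\to\infty$. All limits below are uniform on $Z$.

The states $[\psi_i](s)$ tend weakly to zero in $\cH^0$, and $[w](s)$ stays in a fixed compact subset of $\cH^1$. So $\Omega_i(s)\to0$. The next two terms are $O(\lambda^{-1})$, because $F$ and $w$ are bounded in $L^\infty H^1$. For $k\neq i$ the phases $\lambda_i\phi_i\pm\lambda_k\phi_k$ have no critical point. Hence $-\eta^{-1}h\nabla\psi_i$ is bounded and tends weakly in $L^2$ to $\frac12A_iH_i\nabla\phi_i=p_i$. Therefore
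\[
\Omega_i(s+\tau)\ge\eta\big(\langle p_i,\nabla w^0\rangle-C\|\nabla w-\nabla w^0\|_{L^2}\big)-o(1).
\]
By Proposition~\ref{prop:wp}(iii), for small $\eta$ we have $C\|\nabla w-\nabla w^0\|_{L^2}\le\frac12$ for all $\lambda\ge1$. For each combination, some $\Omega_i(s+\tau)$ is then at least $\eta/2-o(1)$.

If $[w](s+\tau)$ were flat on $B(x_0,R')$, its components would be bounded constants there. Nonstationary phase would then give $\Omega_i(s+\tau)=O(\lambda^{-1})$. This proves the claim for large $\lambda$.
\end{proof}

\subsection{Realizing a nonlocal layer}

\subsubsection{Elementary control steps}

Given unit vectors $\omega_j$ and numbers $\rho_j>0$, set
\[
\lambda_j=\rho_j\lambda,\qquad\vt_j=\lambda_j(\omega_j\cdot x-t).
\]
A \emph{profile} is a smooth function $V(z,\vt)$ that is compactly supported in $x$, and $2\pi$-periodic with mean zero in $\vt$. A bar denotes the mean in $\vt$. We write $\cO(\lambda^{-k})$ for a function or field with support in a fixed compact set whose derivatives of each order $i\ge0$ are $O(\lambda^{i-k})$. Taking a periodic primitive in $\vt$ shows that every profile satisfies
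\begin{equation}\label{eq:profile}
V(z,\vt_j)=\dv\cO(\lambda^{-1})+\cO(\lambda^{-1}).
\end{equation}
Terms of this form are $O(1)$ in $L^2$ and $O(\lambda^{-1})$ in $H^{-1}$.

The first step describes waves in a superposition of travelling gratings.

\begin{lem}\label{lem:grating}
Let the $\omega_j$ be distinct and finite in number. Let $V_j$ be scalar profiles and $H_j$ symmetric matrix profiles. Put $W_j=\partial_\vt V_j$ and
\[
\beta=I+\sum_j\lambda_j^{-1}H_j(z,\vt_j),\qquad
\cL_jW=2(\partial_t+\omega_j\cdot\nabla)W+\partial_\vt\big((H_j\omega_j\cdot\omega_j)W\big).
\]
There is a function $v=\sum_jV_j(z,\vt_j)+\dv\cO(\lambda^{-2})$ such that
\[
P_\beta v=-\sum_j\lambda_j(\cL_jW_j)(z,\vt_j)-\dv\sum_j\overline{W_jH_j\omega_j}+\dv\cO(\lambda^{-1})+\cO(\lambda^{-1}).
\]
\end{lem}

\begin{proof}
Let $F_{jk}(z,\vt,\vt')=(\rho_k/\rho_j)W_k(z,\vt')H_j(z,\vt)\omega_k$. For $j\ne k$ we have $\omega_j\cdot\omega_k<1$, and $F_{jk}$ has mean zero in each angle. So there is a smooth periodic field $Z_{jk}$ with
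\[
2\rho_j\rho_k(1-\omega_j\cdot\omega_k)\,\partial_\vt\partial_{\vt'}Z_{jk}=F_{jk}.
\]
Set $R=\lambda^{-2}\sum_{j\ne k}Z_{jk}(z,\vt_j,\vt_k)$ and $v=\sum_jV_j(z,\vt_j)+\dv R$. The chain rule gives
\begin{align*}
\Box R&=\sum_{j\ne k}F_{jk}(z,\vt_j,\vt_k)+\cO(\lambda^{-1}),\\
(\beta-I)\nabla v&=\sum_{j,k}F_{jk}(z,\vt_j,\vt_k)+\cO(\lambda^{-1}).
\end{align*}
The terms with $j\ne k$ thus cancel in $P_\beta v=\Box v-\dv((\beta-I)\nabla v)$. Up to $\dv\cO(\lambda^{-1})$, what remains is
\[
\sum_j\Big(-\lambda_j\cL_jW_j+\Box_zV_j-\nabla_x\cdot(W_jH_j\omega_j)\Big)(z,\vt_j).
\]
The last two terms equal $-\dv\overline{W_jH_j\omega_j}$ plus a profile, to which \eqref{eq:profile} applies.
\end{proof}

The second step is an amplifier on an interval $[t',t'']$. Fix $G>0$, distinct numbers $\rho_1,\dots,\rho_N\in[1,2)$, and times $s_j\in(t',t'')$. Let $\chi_j\in C_c^\infty(\R)$ be positive on $(s_j,t'')$ and zero elsewhere, with integral one. Put $L_j=\log(G\lambda_j)$ and
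\begin{equation}\label{eq:amp}
a_\lambda(t)=1+\sum_{j=1}^N\frac{4L_j}{\lambda_j}\chi_j(t)\sin2\lambda_jt,\qquad
\Gamma_j(t)=\exp\Big(-L_j\int_t^{t''}\chi_j\Big).
\end{equation}
For large $\lambda$ we have $\Gamma_j\le1$ and $\Gamma_j(t'')=1$. Moreover $\Gamma_j(t)\to0$ for each $t<t''$.

\begin{lem}\label{lem:amp}
As $\lambda\to\infty$, the equation $\partial_t^2y=a_\lambda\Delta y$ on $[t',t'']$ has the following properties.
\begin{enumerate}[(i)]
\item Its forward propagators are bounded from $\cH^1$ to $\cH^0$, uniformly in $\lambda$ and in the two times.
\item Let $c\in C_c^\infty(\R^d;\mathbb C)$, $|\omega|=1$, and let $n\ge1$ be an integer. Let $y$ be the solution with the same Cauchy data at $t'$ as $\lambda_j^{-1}c(x-t\omega)e^{in\lambda_j(\omega\cdot x-t)}$. Then, in $\cH^0$ and uniformly in $t$, we have $[y](t)=o(1)$ if $n\ge2$, while for $n=1$
\[
[y](t)=G\,\Gamma_j(t)\,[y_*](t)+o(1),\qquad y_*=c(x-s_j\omega)e^{i\lambda_j\omega\cdot x}\cos\lambda_jt .
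\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $a=a_\lambda$. The Fourier transform $Y(t)=\hat y(\xi,t)$ solves $\ddot Y+k^2aY=0$, where $k=|\xi|$. For $k\le1$ the coefficients are bounded and (i) is clear. For $k\ge1$ put $w_\pm=e^{\pm ikt}(kY\pm i\dot Y)$. The $\cH^1$ and $\cH^0$ norms correspond to $|w|$ and $|w|/k$. So for (i) we must show that $|w|$ grows at most by a factor $Ck$.

\textbf{Step 1. High frequencies.}
Let $k\ge\lambda\log\lambda$. The quantity
\[
e=a^{-1/2}|\dot Y|^2+k^2a^{1/2}|Y|^2+\tfrac12a^{-3/2}\dot a\operatorname{Re}(\bar Y\dot Y)
\]
is comparable to $|w|^2$, and $\dot e=\frac12(a^{-3/2}\dot a)^{\textstyle\cdot}\operatorname{Re}(\bar Y\dot Y)$. Hence $|\dot e|\le Ck^{-1}\lambda\log\lambda\cdot e\le Ce$, and the growth is bounded.

\textbf{Step 2. Averaging.}
Let $1\le k\le\lambda\log\lambda$. A direct computation gives
\[
\dot w_\pm=\pm\sum_l\frac k{\lambda_l}L_l\chi_l\,\big(e^{-2i\lambda_lt}-e^{2i\lambda_lt}\big)\big(w_\pm+e^{\pm2ikt}w_\mp\big).
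\]
Call $k$ \emph{resonant} if $|k-\lambda_j|<\lambda^{1/2}$ for some $j$, which is then unique. In that case define the matrix $\mathsf A$ by $(\mathsf Aw)_\pm=L_j\chi_je^{\pm2i(k-\lambda_j)t}w_\mp$. Otherwise put $\mathsf A=0$.

The matrix of the system is $\mathsf A+\mathsf B+O(\lambda^{-1/2}\log\lambda)$. Each term of $\mathsf B$ has an amplitude that is $O(\log^2\lambda)$ in $C^1$, and a frequency at least $\lambda^{1/2}$. So the primitive $\mathsf Q(t)=\int_{t'}^t\mathsf B$ is $O(\lambda^{-1/2}\log^2\lambda)$. The substitution $w=(I+\mathsf Q)\tilde w$ leads to
\[
\dot{\tilde w}=\big(\mathsf A+O(\lambda^{-1/2}\log^4\lambda)\big)\tilde w .
\]
By Gr\"onwall's inequality, the fundamental matrix of the original system differs from that of $\dot w=\mathsf Aw$ by $o(1)\exp\int|\mathsf A|$. The factor $\exp\int|\mathsf A|$ is $1$ off resonance, and at most $G\lambda_j\le Ck$ at resonance. This proves (i).

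\textbf{Step 3. The resonant system.}
For (ii), write $\xi=n\lambda_j\omega+\xi'$. By the bounds just proved, the integrands in the $\cH^0$ norms are dominated by $C(1+|\xi'|)^2|\hat c(\xi')|^2$. So we may fix $\xi'$. If $n\ge2$, then $n\rho_j\ge2$ and $k$ is not resonant, whence $|w|/k\to0$.

Let $n=1$, so that $\kappa=k-\lambda_j\to\omega\cdot\xi'$. By Step 2 we may replace the system by $\dot w=\mathsf Aw$, with an error $o(\lambda)$ in $w$. Put $v_\pm=e^{\mp i\kappa t}w_\pm$ and $X(t)=\int_{t'}^t\chi_j$. Then $\dot v_\pm=\mp i\kappa v_\pm+L_j\chi_jv_\mp$. The initial data give
\[
v_+(s_j)=2\hat c(\xi')e^{-is_j\omega\cdot\xi'}+o(1),\qquad v_-(s_j)=o(1).
\]
The functions $S=e^{-L_jX}(v_++v_-)$ and $R=e^{-L_jX}(v_+-v_-)$ satisfy
\[
\dot S=-i\kappa R,\qquad\dot R=-i\kappa S-2L_j\chi_jR .
\]
Thus $|S|^2+|R|^2$ is nonincreasing, and for $t\ge s_j$
\[
|R(t)|\le Ce^{-2L_jX(t)}+C\int_{s_j}^te^{-2L_j(X(t)-X(s))}\,ds .
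\]
The integral tends to zero uniformly, because $X$ is strictly increasing on $[s_j,t'']$. It follows that $S(t)=S(s_j)+o(1)$ and $\Gamma_jR=o(1)$, uniformly on this interval. Since $e^{L_jX}=G\lambda_j\Gamma_j$, we obtain
\[
\lambda_j^{-1}v_\pm(t)=G\,\Gamma_j(t)\,\hat c(\xi')e^{-is_j\omega\cdot\xi'}+o(1).
\]
This also holds for $t\le s_j$, where both sides tend to zero. Finally $kY\pm i\dot Y=e^{\mp i\lambda_jt}v_\pm+o(\lambda)$, which gives (ii).
\end{proof}

\subsubsection{A proposition on nonlocal layers}

Let $t_0<t'<t''<t_1$. A \emph{layer} on $J$ is a finite sum $Kg=\sum_a\langle p_a,g\rangle q_a$, with \emph{sensors} $p_a\in C_c^\infty(\R^d\times(t_0,t');\R^d)$ and \emph{actuators} $q_a\in C_c^\infty(\R^d\times(t'',t_1);\R^d)$, such that
\begin{equation}\label{eq:cone}
0<t-s-|x-y|<t''-t'\qquad\text{for }(y,s)\in\supp p_a,\ (x,t)\in\supp q_a .
\end{equation}
The sensors precede the actuators, so the equation
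\begin{equation}\label{eq:layer}
\Box m^*=\sigma(m^*)+\dv(K\nabla m^*),\qquad[m^*](t_0)=M,
\end{equation}
can be solved first on $[t_0,t'']$ and then on $[t'',t_1]$. Its solution $m_M^*\in X^1(J)$ is continuous in $M\in\cH^1$.

\begin{prop}\label{prop:layer}
Let $d\ge2$ and assume \eqref{eq:mu}. For every layer $K$, compact set $\cK\subset\cH^1$ and $\eps>0$, there is a smooth control on $J$ with
\[
\|\beta-I\|_\mu<\eps,\qquad\sup_{M\in\cK}\|m_M-m_M^*\|_{X^0(J)}<\eps .
\]
\end{prop}

\begin{proof}
\textbf{Step 1. Decompose the layer into beams.}
A \emph{beam} with direction $\omega$, delay $D\in(0,t''-t')$, sensor $p$ and actuator $q$ is the operator
\[
(\mathcal Bg)(x,t)=q(x,t)\int(p\cdot g)\big(x-(t-s-D)\omega,s\big)\,ds .
\]
Its norm on $L^2(\R^d\times J;\R^d)$ is at most $|J|\,\|p\|_\infty\|q\|_\infty$. For $(x,t)\in\supp q_a$, polar coordinates about $x$ and \eqref{eq:cone} give
\[
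\langle p_a,g\rangle=\int_{\mathbb S^{d-1}}\int_0^{t''-t'}\!\!\int(t-s-D)^{d-1}(p_a\cdot g)\big(x-(t-s-D)\omega,s\big)\,ds\,dD\,d\omega .
\]
Expand $((t-D)-s)^{d-1}$ and absorb the powers of $t-D$ and of $s$ into $q_a$ and $p_a$. This exhibits $K$ as the expectation of a random beam. Its direction is uniformly distributed, and its sensor and actuator are bounded by a fixed constant.

Take independent copies $\mathcal B_j$, with parameters $(\omega_j,D_j,p_j,q_j)$. Apply the strong law of large numbers in $L^2$ to a countable dense set of fields $g$. Almost surely,
\begin{equation}\label{eq:KN}
K_N:=\frac1N\sum_{j=1}^N\mathcal B_j\to K\quad\text{strongly on }L^2 .
\end{equation}
Since $d\ge2$, almost surely $\omega_j\ne\pm\omega_k$ for $j\ne k$. We fix such a sequence.

\textbf{Step 2. Define the control.}
Fix $N$ and distinct $\rho_1,\dots,\rho_N\in[1,2)$. Set
\[
\eta=N^{-1/4},\qquad G=\frac8{N\eta^2},\qquad s_j=t''-D_j .
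\]
With $a_\lambda$ from \eqref{eq:amp}, define
\[
\beta_\lambda=a_\lambda(t)I+\eta\sum_{j=1}^N\lambda_j^{-1}\big(\mathsf H(p_j,\omega_j)\cos\vt_j+\mathsf H(q_j,\omega_j)\sin\vt_j\big).
\]
Below, $C$ is independent of $N$ and $\lambda$, and $C_N$ is independent of $\lambda$. Terms $o(1)$ and $O(\lambda^{-1})$ refer to $\lambda\to\infty$ with $N$ fixed.

We have $|\beta_\lambda-I|\le C_N\lambda^{-1}\log\lambda$ and $|\nabla_z\beta_\lambda|\le C_N\log\lambda$. Since $\mu$ is concave and nondecreasing, $\min(\varrho,\lambda^{-1})\le\mu(\varrho)/(\lambda\mu(\lambda^{-1}))$. Hence
\begin{equation}\label{eq:small}
\|\beta_\lambda-I\|_\mu\le C_N\frac{\log\lambda}{\lambda\,\mu(1/\lambda)} .
\end{equation}
By \eqref{eq:mu}, this tends to zero along a sequence $\lambda\to\infty$.

Let $U_\lambda(t,s)$ be the propagator of $P_{\beta_\lambda}$. Outside $[t',t'']$ we have $|\partial_t\beta_\lambda|\le C_N$. We use \eqref{eq:energy} in $\cH^1$ before $t'$, Lemma~\ref{lem:amp}(i) on $[t',t'']$, and \eqref{eq:energy} in $\cH^0$ after $t''$. This gives the first of the bounds
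\begin{equation}\label{eq:U}
\|U_\lambda(t,s)\|_{\cH^1\to\cH^0}\le
\begin{cases}C_N,&t_0\le s\le t,\\ C+C_N\lambda^{-1},&t''\le s\le t.\end{cases}
\end{equation}
For the second, write the equation as $\Box m=\dv((\beta_\lambda-I)\nabla m)$, and note that $|\beta_\lambda-I|\le C_N\lambda^{-1}$ after $t''$.

\textbf{Step 3. The linear problem.}
For $(M,f)\in\cH^1\times L^1L^2$, put
\[
u=\cS_I(M,f),\qquad m^*=\cS_I\big(M,f+\dv(K\nabla u)\big),\qquad m=\cS_{\beta_\lambda}(M,f),
\]
and $E=\|\nabla u\|_{L^2(\R^d\times J)}$. We claim that
\begin{gather}
\|[m-m^*](t)\|_{\cH^0}\to0\quad\text{for each }t<t'',\label{eq:lin1}\\
\limsup_{\lambda\to\infty}\|m-m^*\|_{X^0(J)}\le CN^{-1/4}E+C\|(K_N-K)\nabla u\|_{L^2}.\label{eq:lin2}
\end{gather}
By \eqref{eq:U}, it suffices to treat smooth, compactly supported $M$ and $f$. For the same reason, both statements then remain true after taking suprema over a compact set of data.

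\emph{Reading, on $[t_0,t']$.} Here $H_j=\eta\,\mathsf H(p_j,\omega_j)\cos\vt$. Solve the transport equation
\[
\cL_jW_j=\eta\sin\vt\;p_j\cdot\nabla u,\qquad W_j|_{t=t_0}=0 .
\]
Then $W_j$ is a profile; let $V_j$ be its primitive of mean zero. We have
\[
P_{\beta_\lambda}u=f+\eta\sum_j\sin\vt_j\;p_j\cdot\nabla u+\cO(\lambda^{-1}).
\]
Let $v$ be given by Lemma~\ref{lem:grating} for the profiles $V_j/\rho_j$. Then $P_{\beta_\lambda}(u+v/\lambda)-f$ is $O(\lambda^{-1})$ in $L^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:read}
m=u+\sum_j\lambda_j^{-1}V_j(z,\vt_j)+o(1)\quad\text{in }X^1([t_0,t']).
\end{equation}
In particular $m\to u=m^*$ in $X^0([t_0,t'])$.

Compare $W_j$ with
\[
W_j^1=\frac\eta2\sin\vt\int_{t_0}^t(p_j\cdot\nabla u)(x-(t-s)\omega_j,s)\,ds .
\]
We have $\cL_j(W_j-W_j^1)=-\eta(p_j\cdot\omega_j)\,\partial_\vt(W^1_j\cos\vt)$. The $L^2(dx\,d\vt)$ estimate for this transport equation has a constant independent of $N$, and gives $\|(W_j-W_j^1)(t)\|_{L^2}\le C\eta^2E$. Near $t'$ the sensors vanish, so that
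\[
V_j=\sum_{n\ge1}\operatorname{Re}\big(c_{j,n}(x-t\omega_j)e^{in\vt}\big),
\]
with convergence in $C^\infty$. The first coefficient $c_j=c_{j,1}$ satisfies
\begin{equation}\label{eq:cj}
\Big\|c_j+\frac\eta2A_j\Big\|_{L^2}\le C\eta^2E,\qquad A_j(x)=\int(p_j\cdot\nabla u)(x+s\omega_j,s)\,ds .
\end{equation}
In particular $\|c_j\|_{L^2}\le C\eta E$.

\emph{Amplifying, on $[t',t'']$.} Here $P_{\beta_\lambda}(m-u)=(a_\lambda-1)\Delta u$ tends to zero in $L^1L^2$. By Lemma~\ref{lem:amp}(i), we may neglect this source, the error in \eqref{eq:read}, and the tails of the Fourier series. Lemma~\ref{lem:amp}(ii) then gives, uniformly in $\cH^0$,
\begin{equation}\label{eq:ampl}
[m-u](t)=G\sum_j\Gamma_j(t)\,[y_j](t)+o(1),\quad
y_j=\operatorname{Re}\big(c_j(x-s_j\omega_j)e^{i\lambda_j\omega_j\cdot x}\big)\cos\lambda_jt .
\end{equation}
This proves \eqref{eq:lin1}. The Fourier transform of $y_j$ concentrates near $\pm\lambda_j\omega_j$, so the terms of the sum are asymptotically orthogonal. Its norm is thus at most
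\[
CG\eta\sqrt N\,E+o(1)\le CN^{-1/4}E+o(1).
\]

\emph{Writing, on $[t'',t_1]$.} Here $H_j=\eta\,\mathsf H(q_j,\omega_j)\sin\vt$. Each standing wave $y_j$ splits into two travelling waves. We therefore add indices with $\omega_{N+j}=-\omega_j$, $\rho_{N+j}=\rho_j$ and $H_{N+j}=0$. The $2N$ directions are distinct. Define profiles $Y_1,\dots,Y_{2N}$ by $\cL_j\partial_\vt Y_j=0$ and, at $t=t''$,
\[
Y_j=\frac G2\operatorname{Re}\big(c_j(x-s_j\omega_j)e^{i\vt}\big),\qquad
Y_{N+j}=\frac G2\operatorname{Re}\big(c_j(x-s_j\omega_j)e^{-i\vt}\big).
\]
The transport estimate gives $\|\partial_\vt Y_j(t)\|_{L^2}\le CG\eta E$. Comparing with free transport as above and using \eqref{eq:cj}, we also get, for $j\le N$,
\[
\Big\|\partial_\vt Y_j(t)-\frac{G\eta}4A_j\big(x-(t-D_j)\omega_j\big)\sin\vt\Big\|_{L^2}\le CG\eta^2E .
\]
Now $q_j(x,t)A_j(x-(t-D_j)\omega_j)=\mathcal B_j\nabla u$ and $G\eta^2/8=1/N$. So the mean flux $\mathbf F=\eta\sum_{j\le N}q_j\,\overline{\sin\vt\,\partial_\vt Y_j}$ satisfies
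\begin{equation}\label{eq:flux}
\|\mathbf F-K_N\nabla u\|_{L^2}\le CNG\eta^3E\le CN^{-1/4}E .
\end{equation}

Let $v$ now be given by Lemma~\ref{lem:grating} for the profiles $Y_j$, and let $m^\sharp=\cS_I(M,f+\dv\mathbf F)$. Then $P_{\beta_\lambda}(m^\sharp+v)-f$ is $O(\lambda^{-1})$ in $H^{-1}$. By \eqref{eq:ampl} and \eqref{eq:profile}, $[m-m^\sharp-v](t'')\to0$ in $\cH^0$. Hence \eqref{eq:energy} gives
\[
m=m^\sharp+v+o(1)\quad\text{in }X^0([t'',t_1]),\qquad
\|m^\sharp-m^*\|_{X^0}\le C\|\mathbf F-K\nabla u\|_{L^2}.
\]
It remains to bound $v$. By \eqref{eq:profile}, uniformly in $\cH^0$,
\[
[v]=\Big(\sum_jY_j(z,\vt_j),\ -\dv\sum_j\omega_jY_j(z,\vt_j)\Big)+o(1).
\]
Within each of the groups $j\le N$ and $j>N$, no two directions are parallel. The functions $Y_j(z,\vt_j)$ of one group are therefore asymptotically orthogonal in $L^2(\R^d)$, uniformly in $t$. Thus $\|v\|_{X^0}\le CG\eta\sqrt N\,E+o(1)$. Together with \eqref{eq:flux}, this proves \eqref{eq:lin2}.

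\textbf{Step 4. Add the activation.}
Apply Step 3 to the compact set of data $(M,\sigma(m_M^*))$, $M\in\cK$. For these data $u=m_M^*$ up to time $t''$, so $m^*=m_M^*$. Put
\[
\tilde e(t)=\sup_{M\in\cK}\big\|[\cS_{\beta_\lambda}(M,\sigma(m_M^*))-m_M^*](t)\big\|_{\cH^0},\qquad
e(t)=\sup_{M\in\cK}\|[m_M-m_M^*](t)\|_{\cH^0}.
\]
Duhamel's formula gives
\[
e(t)\le\tilde e(t)+\operatorname{Lip}(\sigma)\int_{t_0}^t\|U_\lambda(t,s)\|_{\cH^1\to\cH^0}\,e(s)\,ds .
\]
By \eqref{eq:lin1} and dominated convergence, $\int_{t_0}^{t''}\tilde e\to0$. The first bound in \eqref{eq:U} and Gr\"onwall's inequality then give $\int_{t_0}^{t''}e\to0$. The second bound and Gr\"onwall's inequality give $\sup_Je\le C\sup_J\tilde e+o(1)$.

By \eqref{eq:KN} and \eqref{eq:lin2}, we can choose $N$ so that $\limsup_\lambda\sup_Je<\eps$. We then take $\lambda$ large in a sequence along which \eqref{eq:small} tends to zero.
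\end{proof}

\subsection{Tracking a family of trajectories}

\subsubsection{A density lemma}

The equation has no trainable bias, and the background wave shifts the argument of $\sigma$ by an amount that we cannot choose. The next lemma deals with both points.

\begin{lem}\label{lem:dense}
Let $\sigma$ be nonlinear, let $\cK$ be a compact metric space, and let $b:\cK\to\R$ be a Borel function. Let $\cE$ be a subspace of $C(\cK)$ on which the evaluations at any one or two distinct points are linearly independent. If a finite signed measure $\nu$ satisfies
\[
\int_\cK\big(\sigma(b+\ell)-\sigma(b)\big)\,d\nu=0\qquad\text{for all }\ell\in\cE,
\]
then $\nu=0$.
\end{lem}

\begin{proof}
Put $\sigma_M(s)=\sigma(b(M)+s)-\sigma(b(M))$, so that $|\sigma_M(s)|\le\operatorname{Lip}(\sigma)|s|$. Fix $\ell_0\in\cE$ and let $U=\{\ell_0\ne0\}$. Finitely many such sets cover $\cK$, so it suffices to show that $|\nu|(U)=0$.

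Let $(\ell_i)_{i\ge1}$ be dense in $\cE$, and put $X=(\ell_0,\dots,\ell_k)$. For every Schwartz function $\Psi$ on $\R^{k+1}$, the hypothesis and Fubini's theorem give
\[
\int_\cK\int_{\R^{k+1}}\sigma_M(\mathbf w\cdot X(M))\,\Psi(\mathbf w)\,d\mathbf w\,d\nu(M)=0 .
\]
The image of $\Psi\,d\mathbf w$ under $\mathbf w\mapsto\mathbf w\cdot X$ has Fourier transform $\varsigma\mapsto\hat\Psi(\varsigma X)$. Choose
\[
\hat\Psi(\xi)=\hat\psi(\xi_0)\,g(\xi_1/\xi_0,\dots,\xi_k/\xi_0),\qquad\hat\psi\in C_c^\infty(\R\setminus\{0\}),\quad g\in C_c^\infty(\R^k).
\]
The inner integral then vanishes outside $U$, and we obtain
\[
\int_Ug\Big(\frac{\ell_1}{\ell_0},\dots,\frac{\ell_k}{\ell_0}\Big)W_\psi\,d\nu=0,\qquad
W_\psi(M)=\int_\R\sigma_M(s\,\ell_0(M))\,\psi(s)\,ds .
\]
Thus the image of $W_\psi\nu$ under $(\ell_i/\ell_0)_{i\ge1}:U\to\R^{\mathbb N}$ is zero. This map is continuous, and it is injective by the assumption on $\cE$. So $W_\psi\nu$ vanishes on every compact subset of $U$, and $W_\psi=0$ holds $|\nu|$-almost everywhere on $U$.

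Suppose that $|\nu|(U)>0$. Using a countable dense family of functions $\psi$, we find $M\in U$ with $W_\psi(M)=0$ for all $\psi$. The Fourier transform of $\sigma_M$ is then supported at the origin, so $\sigma$ is a polynomial. Being Lipschitz with $\sigma(0)=0$, it is linear. This is a contradiction.
\end{proof}

\subsubsection{Two layers}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
After a translation in time, write $J=[0,40\tau]$ and set
\[
J_1=(0,\tau),\quad J_2=(19\tau,20\tau),\quad J_3=(20\tau,21\tau),\quad J_4=(39\tau,40\tau).
\]
For a layer that senses in $J_1$ and acts in $J_2$, or senses in $J_3$ and acts in $J_4$, condition \eqref{eq:cone} holds when $2\tau\le|x-y|\le18\tau$. For a layer from $J_1$ to $J_4$ it holds when $2\tau\le|x-y|\le38\tau$. Let $u_M$ solve $\Box u=\sigma(u)$ with initial state $M$, and let $\eps'>0$.

\textbf{Step 1. Find an additive control.}
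Let $\chi(t)$ rise smoothly from $0$ to $1$ inside $J_4$, and put $\hat m_M=u_M+\chi(y_M-u_M)$. Then $\hat m_M=y_M$ near the final time. By Proposition~\ref{prop:wp}(ii),
\[
\|\hat m_M-y_M\|_{X^0(J)}\le C_J\|M-[y_M](0)\|_{\cH^0}.
\]
It therefore suffices to approximate $\hat m_M$ in $X^0(J)$, uniformly on $\cK$.

The force $f_M=\Box\hat m_M-\sigma(\hat m_M)$ vanishes outside $J_4$, and is continuous in $M$ with values in $L^1(J_4;H^{-1})$. Divergences of test fields are dense in this space, since an $H^1(\R^d)$ function with zero gradient vanishes. Partitions of unity on $\cK$ and on $\R^d$ give finitely many $c_a\in C(\cK)$ and $q_a\in C_c^\infty(B(x_a,\tau)\times J_4;\R^d)$ with
\begin{equation}\label{eq:force}
\sup_{M\in\cK}\Big\|f_M-\sum_ac_a(M)\,\dv q_a\Big\|_{L^1H^{-1}}<\eps'.
\end{equation}

\textbf{Step 2. Express $c_a$ through local features.}
Let $\cE_a\subset C(\cK)$ consist of the functions
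\[
\ell(M)=\langle p,\nabla u_M\rangle,\qquad p\in C_c^\infty\big(B(x_a+20\tau e_1,\tau)\times J_1;\R^d\big).
\]
If a linear combination of the fields $\nabla u_M$ vanishes on this cylinder, the same combination of initial states has zero gradient on its base. In case (b), separation therefore gives $\cE_a=C(\cK)$. Thus $c_a(M)=\langle p_a,\nabla u_M\rangle$ for some $p_a$, and the pairs $(p_a,q_a)$ form a layer from $J_1$ to $J_4$. By \eqref{eq:force}, the solution of \eqref{eq:layer} is within $C\eps'$ of $\hat m_M$. Proposition~\ref{prop:layer} then finishes case (b).

In case (a), $\cE_a$ satisfies the hypothesis of Lemma~\ref{lem:dense}. Put $x_a'=x_a+10\tau e_1$ and consider the features
\[
\Phi(M)=\big\langle\varphi,\ \sigma(u_M+\ell(M))-\sigma(u_M)\big\rangle,\qquad\ell\in\cE_a,\quad\varphi\in C_c^\infty(B(x_a',\tau)\times J_3).
\]
Their span is dense in $C(\cK)$. Indeed, let a measure $\nu$ annihilate them, and take a jointly measurable version of $u_M(z)$. By Fubini's theorem and the separability of $\cE_a$, for almost every $z$ in the cylinder the hypothesis of Lemma~\ref{lem:dense} holds with $b(M)=u_M(z)$. Hence $\nu=0$.

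We replace each $c_a$ by a finite sum of features and relabel, repeating actuators as needed. Then \eqref{eq:force} holds with $\sum_j\Phi_j(M)\dv q_j$. Here $\Phi_j$ is built from $\varphi_j$ and $\ell_j(M)=\langle p_j,\nabla u_M\rangle$, for $j=1,\dots,n$.

\textbf{Step 3. Compute the features with a small wave.}
Let $\delta>0$. Using disjoint short intervals, choose smooth $1$-periodic functions $\Psi_1,\dots,\Psi_n$ and $b_0,\dots,b_n$ such that
\[
\int_0^1|\Psi_k'|^2\le\delta^2,\qquad\int_0^1b_j=1,\qquad
\Psi_k'=\begin{cases}1&\text{on }\supp b_k,\\0&\text{on }\supp b_j,\ j\ne k.\end{cases}
\]
Let $\Xi_j$ be a periodic primitive of $b_j-b_0$. Let $\zeta_j\in C_c^\infty(B(x_j',3\tau))$ equal $1$ on $B(x_j',2\tau)$. For large $\kappa$, let $w_j$ be the free wave with the same Cauchy data at time $20\tau$ as
\[
\tilde w_j=\kappa^{-1}\zeta_j\big(x-(t-20\tau)e_1\big)\,\Psi_j\big(\kappa(x_1-t)\big).
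\]
In this step, $C$ is independent of $\delta$ and $\kappa$, and $o(1)$ refers to $\kappa\to\infty$, uniformly on $\cK$. Since $\Box\tilde w_j=O(\kappa^{-1})$ in $L^2$, we have $w_j-\tilde w_j\to0$ in $X^1(J)$, and $\|w_j\|_{X^1}\le C\delta+o(1)$.

Let $\tilde\chi(t)$ rise smoothly from $0$ to $1$ inside $J_2$. Define
\[
\psi_j=\tilde\chi\,\partial_1w_j,\qquad q_j'=\Box(\tilde\chi w_j)\,e_1,\qquad
p_j'=-\Box\big(\kappa^{-1}\varphi_j\,\Xi_j(\kappa(x_1-t))\big)\,e_1 .
\]
Then $\Box\psi_j=\dv q_j'$ and $\|\psi_j\|_{X^0}\le C\delta+o(1)$. The field $q_j'$ is supported in $B(x_j',4\tau)\times J_2$. So the pairs $(p_j,q_j')$ form a layer on $[0,20\tau]$, and the pairs $(p_j',q_j)$ form a layer on $[20\tau,40\tau]$. Let $m_M^*$ solve \eqref{eq:layer} for these two layers in succession.

Up to time $39\tau$ we can write
\[
m_M^*=u_M+\sum_k\ell_k(M)\psi_k+v_M,\qquad\Box v_M=\sigma(m_M^*)-\sigma(u_M),\quad[v_M](0)=0 .
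\]
Gr\"onwall's inequality gives $\|v_M\|_{X^1}\le C\delta+o(1)$. On $J_3$ we have $\Box m_M^*=\sigma(m_M^*)$. We integrate by parts, with all $b_j$ evaluated at $\kappa(x_1-t)$:
\begin{align*}
\langle p_j',\nabla m_M^*\rangle&=\big\langle\varphi_j(b_j-b_0),\sigma(m_M^*)\big\rangle+o(1)\\
&=\big\langle\varphi_jb_j,\sigma(u_M+v_M+\ell_j(M))\big\rangle-\big\langle\varphi_jb_0,\sigma(u_M+v_M)\big\rangle+o(1).
\end{align*}
The second line uses $\psi_k=\partial_1\tilde w_k+o(1)$ in $L^2$ and the choice of $\Psi_k'$ and $\zeta_k$. The functions that multiply $b_j$ and $b_0$ have fixed compact support and are bounded in $L^\infty H^1$. So we may replace $b_j$ and $b_0$ by their mean $1$, at a cost $o(1)$. Therefore
\[
|\langle p_j',\nabla m_M^*\rangle-\Phi_j(M)|\le C\delta+o(1).
\]

The function $m_M^*-\hat m_M-\sum_k\ell_k(M)\psi_k$ has zero initial state, and its d'Alembertian is
\[
\sigma(m_M^*)-\sigma(\hat m_M)+\sum_j\langle p_j',\nabla m_M^*\rangle\,\dv q_j-f_M .
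\]
By Gr\"onwall's inequality, $\|m_M^*-\hat m_M\|_{X^0(J)}\le C'\eps'+C\delta+o(1)$, where $C'$ depends only on $T$ and $\sigma$. Choosing $\eps'$, $\delta$ and $\kappa$ in this order, we make this less than $\eps/3$.

\textbf{Step 4. Replace the layers by coefficients.}
Apply Proposition~\ref{prop:layer} to the second layer and the compact set $\{[m_M^*](20\tau):M\in\cK\}$, with accuracy $\eps/3$. This fixes the control on $[20\tau,40\tau]$. By Proposition~\ref{prop:wp}(ii), its solution map has a Lipschitz constant $\Lambda\ge1$ from $\cH^0$ to $X^0$. Now apply Proposition~\ref{prop:layer} to the first layer, with accuracy $\eps/(3\Lambda)$. The concatenated control is smooth, $\|\beta-I\|_\mu<\eps$, and $\|m_M-\hat m_M\|_{X^0(J)}<\eps$ on $\cK$. This gives \eqref{eq:track}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $\eps\le\frac14$. For $M\in\cD$, let $y_M$ solve $\Box y=\sigma(y)$ backward from $[y_M](T)=\cF(M)$. By Proposition~\ref{prop:wp}(ii), $M\mapsto y_M\in X^0([0,T])$ is continuous on each $\cK_k$. In particular $[y_M](t)\to\cF(M)$ as $t\uparrow T$, uniformly on each $\cK_k$.

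Choose times $r<T_1<T_2<\cdots$ increasing to $T$, and put
\[
J^k=[T_k,T_{k+1}],\qquad\eps_k=\frac{2^{-k-1}\eps}{C_{J^{k+1}}}.
\]
On $[0,T_1]$, apply Proposition~\ref{prop:sep} with $\beta_0=I$. We get a control $I+h_0$ with $\|h_0\|_\mu<\eps/2$, for which the states at time $T_1$ are distinct and separated on every ball.

Suppose that the control has been built up to time $T_k$, and that the states $[m_M](T_k)$, $M\in\cD$, are distinct and separated on every ball. The map $M\mapsto[m_M](T_k)$ is a homeomorphism of $\cK_k$ onto its image. So Proposition~\ref{prop:track} applies on $J^k$ to this image and the trajectories $y_M$. It gives a smooth control within $\eps_k$ of $I$ in $\|\cdot\|_\mu$ such that, for $M\in\cK_k$,
\begin{equation}\label{eq:iter}
\begin{aligned}
\|[m_M-y_M](T_{k+1})\|_{\cH^0}&<\eps_k,\\
\|m_M-y_M\|_{X^0(J^k)}&<C_{J^k}\|[m_M-y_M](T_k)\|_{\cH^0}+\eps_k .
\end{aligned}
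\end{equation}
By compactness and Proposition~\ref{prop:wp}(iii), these strict inequalities survive a small $C^1$ perturbation of the control. Proposition~\ref{prop:sep} applies on $J^k$, because the states at $T_k$ are separated on arbitrarily small balls. We thus obtain a $C^1$ control $I+h_k$ on $J^k$, with $\|h_k\|_\mu<\eps_k$, for which \eqref{eq:iter} holds and all the states at $T_{k+1}$ are again distinct and separated on every ball. This completes the induction.

Each $h_k$ vanishes with its first derivatives at the ends of its interval. Extending it by zero does not change $\|h_k\|_\mu$. So $\beta=I+\sum_{k\ge0}h_k$ is admissible, and $\|\beta-I\|_\mu<\eps$. For $M\in\cK_l$ and $k\ge l$, two consecutive instances of \eqref{eq:iter} give
\[
\|m_M-y_M\|_{X^0(J^{k+1})}\le C_{J^{k+1}}\eps_k+\eps_{k+1}\le2^{-k}\eps .
\]
Hence $[m_M](t)\to\cF(M)$ in $\cH^0$ as $t\uparrow T$, uniformly on $\cK_l$. \qed

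\subsection{Proof of Theorem~\ref{thm:rigid}}

Since \eqref{eq:mu} fails, there is $C_\mu$ such that $\eta=C_\mu\|\beta-I\|_\mu$ satisfies
\[
|\beta-I|\le\eta,\qquad|\beta(x,t)-\beta(x,s)|\le\eta\,|t-s|\log\frac e{|t-s|}\quad\text{for }|t-s|\le1 .
\]
Choose $\eps_0$ so that $\eta T\le\frac14$. Fix $T'<T$; the constants in the estimates below do not depend on it. Extend $\beta$ to negative times by its value at $0$. Put $\beta_0=I$ and $\beta_k(x,t)=2^k\int_0^{2^{-k}}\beta(x,t-s)\,ds$ for $k\ge1$. Then
\[
|\beta_k-\beta|\le\eta(k+1)2^{-k},\qquad|\partial_t\beta_k|\le\eta(k+1).
\]
Let $m_k=\cS_{\beta_k}(M,f)$ on $[0,T']$. We have $P_{\beta_{k+1}}(m_{k+1}-m_k)=\dv((\beta_{k+1}-\beta_k)\nabla m_k)$. Apply \eqref{eq:energy} with $s=1$ to $m_k$, and with $s=0$ to the difference:
\[
\|m_{k+1}-m_k\|_{X^0}\le C\eta\,(k+1)2^{-k}e^{k/2}\big(\|M\|_{\cH^1}+\|f\|_{L^1L^2}\big).
\]
The same argument, with $\beta$ in place of $\beta_{k+1}$, shows that $m_k\to\cS_\beta(M,f)$ in $X^0([0,T'])$. Since $e^{1/2}<2$, we can sum over $k$. Thus $\cS_\beta-\cS_I$ has norm at most $C\eta$ from $\cH^1\times L^1L^2$ to $X^0$. Insert this bound into \eqref{eq:split}, with base coefficient $I$ and $h=\beta-I$. Gr\"onwall's inequality gives the stated estimate on $[0,T']$, and we let $T'\uparrow T$. \qed

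\section{Conclusion}

For $d\ge2$ and a data set that is $r$-separated with $r<T$, the hyperbolic Neural PDE reaches zero $L^2\times H^{-1}$ loss through its principal coefficient alone. If the activation is nonlinear, every continuous map on a compact separated set is an exact input-output map. The coefficient can be arbitrarily close to the identity for every concave modulus that is not dominated by the log-Lipschitz one, and for no other concave modulus.

This is an existence result. The controls contain ever higher frequencies as $t\uparrow T$, and we assert nothing about their stability or about finding them by training.

Three questions remain open. The first is the case $d=1$, where all beams are parallel and resonate with one another. The second is exact control in the energy norm, which for linear activations must respect the invariant in Remark~\ref{rem:norm}. The third is the parabolic exact control problem of \cite{BTW}, to which our amplifier does not apply.

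\end{document}
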